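# Model-oriented graph distances via intersections of Gaussian models near independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-oriented distance between two completed partially directed acyclic graphs (CPDAGs) is the length of a shortest path between them in the poset of models. For nested models, Chickering's proof of Meek's conjecture shows that it equals the difference in dimension. We prove a counterpart for arbitrary pairs. Let $\delta$ be the sum of the codimensions of the intersection of the two complexified Gaussian models in each of them, measured at the identity covariance matrix. We show that $\delta$ is a metric and that the model-oriented distance lies between $\delta$ and $C\delta^{3/2}$, where $C$ is an absolute constant. If either graph has in-degree at most $\Delta$, the upper bound $C(\Delta+1)\delta$ also holds. As an application, we fix the number of variables and draw the Gaussian parameters from a bounded density supported sufficiently close to independence. With $N$ observations, the BIC estimate is then at distance $k$ or more from the truth with probability at most $N^{-c\max\{k^{2/3},\,k/(\Delta+1)\}+o(1)}$. Here $c>0$ is absolute and $\Delta$ is the in-degree of the true graph.

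## 1. Introduction

A distance between graphs that represent statistical models should say how different the models are. With this aim, Taeb, Guo and Henckel (2025) order CPDAGs by model inclusion and define the *model-oriented distance* $d_{\mathcal L}$ as the shortest-path distance in the Hasse diagram. The definition involves every other graph in the class, since any of them may lie on a shortest path. It is therefore unclear whether $d_{\mathcal L}(\mathcal G,\mathcal H)$ measures a property of the two models themselves, or says how likely data are to confuse them.

For nested models the answer is known. By Meek's conjecture (Meek, 1997), proved by Chickering (2002), the smaller model can be turned into the larger one by single edge additions and changes of representative. The distance is then the number of equations that cut the smaller Gaussian model out of the larger one. For an arbitrary pair, the natural analogue is

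$$
\delta(\mathcal G,\mathcal H)=\dim M(\mathcal G)+\dim M(\mathcal H)-2\dim\{M(\mathcal G)\cap M(\mathcal H)\},\tag{1}
$$

where $M(\cdot)$ denotes the Gaussian model. We take dimensions over $\mathbb C$ and at the identity covariance matrix, a point shared by all the models. The difficulty is that the largest part of the intersection need not be a graphical model. It can arise from cancellations and rank conditions that no graph records.

**Example 1.** (a) Let $\mathcal G$ be $a\to v_1\leftarrow b$ followed by the chain $v_1\to\cdots\to v_{p-2}$. Removing $a\to v_1$ gives a CPDAG $\mathcal H$ with no directed edge. Here $\delta=d_{\mathcal L}=1$, whereas the structural Hamming distance (SHD) is $p-1$.

(b) Take three sets $A,B,S$ of two vertices each, and join all pairs except those between $A$ and $B$. Let $\mathcal G$ encode $X_A\perp\!\!\!\perp X_B\mid X_S$ and let $\mathcal H$ encode $X_A\perp\!\!\!\perp X_B$. Within $M(\mathcal G)$, the intersection is given by $UW=0$ for the $2\times2$ matrices $U=\Sigma_{AS}\Sigma_{SS}^{-1}$ and $W=\Sigma_{SB}$. Its largest component, on which both matrices have rank at most one, has codimension 3. Hence $\delta=6$.

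On the other hand, $\mathcal H$ has eight v-structures and $\mathcal G$ has none. Each vertex pair lies in at most two of these triples, so a path must edit at least four pairs. The skeletons agree, so each of these pairs is edited twice or more. Hence $d_{\mathcal L}\ge8$.

Thus $d_{\mathcal L}=\delta$ fails in general. We show that each of the two quantities nevertheless controls the other, with bounds that do not involve the number of variables.

### 1.1. Related work

Verma and Pearl (1990) and Chickering (1995) characterize equivalent DAGs, and Chickering (2002) characterizes nested ones. Taeb, Guo and Henckel (2025) bound $d_{\mathcal L}$ from below by counting the vertex pairs needed to repair mismatched v-structures. Our discordant triples come from that idea. Kang et al. (2026) give further combinatorial bounds and use $d_{\mathcal L}$ to build confidence balls. Neither paper relates the distance between non-nested models to their intersection.

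On the geometric side, Uhler et al. (2013) and Lin et al. (2014) study the volume of parameters for which a partial correlation is small, the latter through real log canonical thresholds. Drton et al. (2024) study a Gaussian DAG model with one extra independence statement. Evans (2020) shows that distinct graphical models can be tangent where they meet, which makes them hard to tell apart. Boege et al. (2023) study intersections of concentration and covariance graph models. We need to control all the constraints of a second DAG at once, and to turn the result into a path of graphs.

Two of our tools have precedents. Moving between topological orders by adjacent transpositions is standard in causal discovery (e.g., Solus, Wang and Uhler, 2021). Our use of leading indices of subspaces follows Sawin and Tao (2016). The bilinear case of Lemma 4 is close to the comparison of geometric rank (Kopparty, Moshkovitz and Zuiddam, 2020) with slice rank by Adiprasito, Kazhdan and Ziegler (2021) and Cohen and Moshkovitz (2021).

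### 1.2. Main contributions and organization of the paper

1. With dimensions taken over $\mathbb C$ at the identity, $\delta$ is a metric and $\delta\le d_{\mathcal L}\le C\delta^{3/2}$ for all pairs of CPDAGs. If one of the graphs has bounded in-degree, the two metrics agree up to a constant factor (Theorem 1).
2. The upper bounds hold with $\delta$ replaced by a sum of two log canonical thresholds. This sum is at most $\delta$, and it controls volumes as well as dimensions.
3. For a fixed vertex set and priors supported near independence, large model-oriented errors of BIC are polynomially rare, with an exponent that grows with the error (Theorem 2). For bounded in-degree and errors up to the number of true edges, no consistent estimator improves this exponent by more than a constant factor (Proposition 4).

Section 2 gives background and Section 3 states the main theorem. Section 4 derives it from one algebraic and one combinatorial result. Section 5 treats model selection, and Section 6 lists what remains open. The remaining proofs are in the appendices.

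## 2. Background

### 2.1. Graphs and the model-oriented distance

All graphs have a vertex set $V$ of size $p$. We write $u\sim v$ if $u$ and $v$ are adjacent, $\operatorname{sk}(\mathcal G)$ for the skeleton, and $|\mathcal G|$ for the number of edges. The notation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

A CPDAG $\mathcal G$ represents a Markov equivalence class $[\mathcal G]$ of DAGs, and we let a DAG stand for its class. An edge $x\to y$ is *covered* if $\operatorname{Pa}(y)=\operatorname{Pa}(x)\cup\{x\}$. Two DAGs are equivalent exactly when they are connected by reversals of covered edges (Chickering, 1995). In particular, the largest in-degree $\Delta(\mathcal G)$ is the same for all DAGs in $[\mathcal G]$.

We write $\mathcal G\preceq\mathcal H$ for model inclusion. The graph $\mathcal H$ covers $\mathcal G$ if and only if deleting one edge from some DAG in $[\mathcal H]$ gives a DAG in $[\mathcal G]$ (Chickering, 2002; Taeb, Guo and Henckel, 2025). So $d_{\mathcal L}$ is the least number of edge additions and deletions needed to turn one DAG into another, when covered reversals are free.

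### 2.2. Gaussian models near independence

Fix a total order on $V$ and regress each variable on its predecessors. The coefficients $b_{uv}(\Sigma)$ and residual variances $\omega_v(\Sigma)$ are holomorphic coordinates on the complex symmetric matrices near $I$. They satisfy $b_{uv}=\Sigma_{uv}+O(\|\Sigma-I\|^2)$.

If the order is topological for some $\mathcal D\in[\mathcal G]$, the Gaussian model of $\mathcal G$ is given by $b_{uv}=0$ for all non-adjacent pairs. Let $J(\mathcal G)$ be the ideal of germs at $I$ generated by these functions, and let $M(\mathcal G)$ be its zero set. This is a complex manifold germ of dimension $p+|\mathcal G|$, with the edge coefficients and error variances of $\mathcal D$ as coordinates. It is the complexification of the real model. Hence it does not depend on $\mathcal D$ or on the order, and $\mathcal G\preceq\mathcal H$ implies $M(\mathcal G)\subseteq M(\mathcal H)$.

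### 2.3. Log canonical thresholds

Let $J=(f_1,\dots,f_r)$ be an ideal of holomorphic germs vanishing at a point of a complex manifold. Its *log canonical threshold* $\operatorname{lct}(J)$ is the supremum of the $c$ for which $(\sum_i|f_i|^2)^{-c}$ is integrable near the point. We set $\operatorname{lct}(0)=0$. We use four standard facts.

- **(T1)** The threshold is at most the codimension of the zero set at the point.
- **(T2)** Restriction to a submanifold through the point does not increase the threshold.
- **(T3)** Adjoining $m$ new coordinates to both the manifold and the ideal increases the threshold by $m$.
- **(T4)** If the $f_i$ are germs at $0\in\mathbb C^m$ that are real on $\mathbb R^m$, there is a real neighborhood of $0$ on which $(\sum_i|f_i|)^{-c}$ is integrable for every $0<c<\operatorname{lct}(J)$.

For (T1)–(T3), see Demailly and Kollár (2001, §§1–2). Fact (T4) says that the real threshold is at least the complex one. It follows by computing both from a resolution defined over $\mathbb R$; see Saito (2007).

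## 3. The intersection distance

**Definition 1** (Intersection distance and thresholds). The *intersection distance* $\delta(\mathcal G,\mathcal H)$ is given by (1), with the complex dimensions of the germs at $I$. We also define

$$
\gamma(\mathcal G\to\mathcal H)=\operatorname{lct}\big(J(\mathcal H)|_{M(\mathcal G)}\big),\qquad
\gamma(\mathcal G,\mathcal H)=\gamma(\mathcal G\to\mathcal H)+\gamma(\mathcal H\to\mathcal G).
$$

**Proposition 1** (Lower bound). *The function $\delta$ satisfies the triangle inequality, and $\gamma\le\delta\le d_{\mathcal L}$.*

The main result is the converse.

**Theorem 1** (Comparison of the two distances). *There is an absolute constant $C$ such that, for every finite $V$ and all CPDAGs $\mathcal G,\mathcal H$ over $V$,*

$$
d_{\mathcal L}(\mathcal G,\mathcal H)\le C\gamma\min\{\sqrt\gamma,\ \Delta+1\},
$$

*where $\gamma=\gamma(\mathcal G,\mathcal H)$ and $\Delta=\min\{\Delta(\mathcal G),\Delta(\mathcal H)\}$. In particular, $\delta$ is a metric and*

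$$
\delta\le d_{\mathcal L}\le C\delta\min\{\sqrt\delta,\ \Delta+1\}.
$$

The real points of an analytic germ have real dimension at most its complex dimension. So the upper bound in terms of $\delta$ also holds when (1) is computed from the real models near $I$.

We use the following properties of the thresholds. Part (iv) is the source of all our lower bounds on them.

**Lemma 1** (Properties of the thresholds). *Let $\mathcal D\in[\mathcal G]$.*

1. *(i) $\gamma(\mathcal H\to\mathcal G)-\gamma(\mathcal G\to\mathcal H)=|\mathcal H|-|\mathcal G|$.*
2. *(ii) If $\mathcal D'$ is obtained from $\mathcal D$ by deleting edges, then $\gamma(\mathcal D'\to\mathcal H)\le\gamma(\mathcal G\to\mathcal H)$.*
3. *(iii) $\gamma(\mathcal G\to\mathcal H)\ge|\operatorname{sk}(\mathcal G)\setminus\operatorname{sk}(\mathcal H)|$.*
4. *(iv) Set the error variances of $\mathcal D$ to one and some of its edge coefficients to zero, and let $a$ be the vector of the remaining coefficients. Suppose that $f_1,\dots,f_r\in J(\mathcal H)$ become $g_i(a)+O(|a|^{k+1})$, where the $g_i$ are forms of degree $k\geq1$. If the common zero set of the $g_i$ has codimension $e$, then $\gamma(\mathcal G\to\mathcal H)\ge e/k$.*

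## 4. From equations to paths

### 4.1. Discordant triples and zigzags

Let $\mathcal D_1,\mathcal D_2$ be DAGs with the same skeleton, and fix topological orders $<_1,<_2$. Let $R$ be the set of *reversed edges*, that is, the adjacent pairs $(x,y)$ with $x<_1y$ and $y<_2x$. For any pair with $x<_1y$ and $y<_2x$, put

$$
Q(x,y)=\{z: z<_1y,\ z<_2x\}.
$$

The edges $(x,\cdot)\in R$ form the *row* of $x$, which we order by $<_1$. The edges $(\cdot,y)\in R$ form the *column* of $y$, which we order by $<_2$. Exchanging $\mathcal D_1$ and $\mathcal D_2$ exchanges rows with columns and preserves the sets $Q$. We call this the *mirror symmetry*.

**Definition 2** (Discordant triple). A triple $(z;x,y)$ is *discordant* if $(x,y)\in R$, $z\in Q(x,y)$, and $z$ is adjacent to exactly one of $x$ and $y$.

**Definition 3** (Zigzag). A *row zigzag* of length $m$ for $(z,x)$ is a sequence $y_1,\dots,y_{2m}$ such that

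- $z<y_1<\dots<y_{2m}$ in both orders;
- $(x,y_i)\in R$ for every $i$;
- $z\sim y_i$ if and only if $i$ is odd.

Its *steps* are the couples $(y_{2i-1},y_{2i})$, and its *pairs* are the sets $\{x,y_i\}$ and $\{z,y_i\}$. *Column zigzags* are the mirror images of row zigzags.

**Definition 4** (Certificate). A *certificate* consists of a set $F$ of unordered vertex pairs and integers $n(z,v)\ge0$ with two properties.

- **(C1)** Every discordant triple contains a pair in $F$.
- **(C2)** Every row or column zigzag for $(z,v)$ with no pair in $F$ has length at most $n(z,v)$.

Its *size* is $\varphi=|F|+\sum_{z,v}n(z,v)$.

### 4.2. Proof of the main theorem

Write $\gamma_0=\gamma(\mathcal D_1\to\mathcal D_2)$. By Lemma 1(i), this also equals $\gamma(\mathcal D_2\to\mathcal D_1)$.

**Proposition 2** (Algebraic step). *There is a certificate of size $\varphi\lesssim\gamma_0$.*

**Proposition 3** (Combinatorial step). *For every certificate,*

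$$
d_{\mathcal L}(\mathcal D_1,\mathcal D_2)\lesssim\varphi^{3/2},\qquad
d_{\mathcal L}(\mathcal D_1,\mathcal D_2)\le8\,|F|\min\{\Delta(\mathcal D_1),\Delta(\mathcal D_2)\}.
$$

Zigzags cannot be omitted from the definition of a certificate. Take the orders $z,x,y_1,\dots,y_{2m}$ and $z,y_1,\dots,y_{2m},x$, and join all pairs except the $\{z,y_{2i}\}$. The single pair $\{z,x\}$ lies in every discordant triple. However, every certificate has size at least $m$, so $d_{\mathcal L}\gtrsim m$ by Propositions 1 and 2.

*Proof of Theorem 1.* Take DAGs in $[\mathcal G]$ and $[\mathcal H]$, and delete from each the edges whose endpoints are not adjacent in the other. Call the results $\mathcal D_1$ and $\mathcal D_2$. By Lemma 1(iii), the number $s$ of deleted edges is at most $\gamma$. By parts (i)–(iii) of the same lemma,

$$
\begin{aligned}
\gamma_0=\gamma(\mathcal D_2\to\mathcal D_1)&\le\gamma(\mathcal H\to\mathcal D_1)
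=\gamma(\mathcal D_1\to\mathcal H)+|\mathcal H|-|\mathcal D_1|\\
&\le\gamma(\mathcal G\to\mathcal H)+\gamma(\mathcal H\to\mathcal G)=\gamma.
\end{aligned}
$$

We have $d_{\mathcal L}(\mathcal G,\mathcal H)\le s+d_{\mathcal L}(\mathcal D_1,\mathcal D_2)$, and $s\le s^{3/2}$ because $s$ is an integer. Propositions 2 and 3 now give the first bound. The remaining claims follow from Proposition 1. ∎

## 5. An application to model selection

Let $\mathcal D\in[\mathcal G]$, and let $\Theta_\eta$ be the cube on which its edge coefficients lie in $[-\eta,\eta]$ and its error variances lie in $[1-\eta,1+\eta]$. Draw $\theta$ from a prior on $\Theta_\eta$, and then draw $N$ independent observations from $\mathcal N(0,\Sigma_\theta)$. Probabilities below refer to both draws. Let $\widehat{\mathcal G}$ minimize the Gaussian BIC over all CPDAGs. We do not assume that the signal is bounded away from zero.

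**Theorem 2** (Error exponents of BIC). *For every $V$ there is $\eta>0$ such that the following holds for every $\mathcal D$ and every prior with a bounded density on $\Theta_\eta$. As $N\to\infty$,*

$$
\mathbb P(\widehat{\mathcal G}=\mathcal H)\le N^{-\gamma(\mathcal G,\mathcal H)/4+o(1)}\qquad\text{for every CPDAG }\mathcal H.
$$

*Consequently, there is an absolute constant $c>0$ such that, for every $k\geq 1$,*

$$
\mathbb P\{d_{\mathcal L}(\widehat{\mathcal G},\mathcal G)\ge k\}\le N^{-c\max\{k^{2/3},\ k/(\Delta(\mathcal G)+1)\}+o(1)}.
$$

In this setting, for $a\ge1$, a model-oriented ball of radius $O(a^{3/2})$ around $\widehat{\mathcal G}$ misses the truth with prior-averaged probability at most $N^{-a+o(1)}$. The radius does not depend on $p$, although $\eta$ and the $o(1)$ term do.

**Proposition 4** (A bound for every consistent estimator). *Suppose that the prior density is bounded away from zero on $\Theta_\eta$. Let $\mathcal D_0$ be obtained from $\mathcal D$ by deleting $k$ edges. If an estimator $\widetilde{\mathcal G}$ is consistent at almost every parameter value of $\mathcal D_0$, then*

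$$
\liminf_{N\to\infty}N^{k/2}\,\mathbb P(\widetilde{\mathcal G}\text{ is the CPDAG of }\mathcal D_0)>0.
$$

Since $d_{\mathcal L}(\mathcal D_0,\mathcal G)=k$, the exponent in Theorem 2 has the optimal order for bounded in-degree and $k\le|\mathcal G|$. The proposition also shows that the theorem has no analogue for SHD between CPDAGs. In Example 1(a), every consistent estimator has SHD $p-1$ from the truth with probability of order at least $N^{-1/2}$.

## 6. Discussion

The model-oriented distance is defined by a search through all CPDAGs. Theorem 1 shows that, up to a power $3/2$, it is determined by how the two Gaussian models meet at independence.

The result has two limitations. First, we have not proved $d_{\mathcal L}\lesssim\delta$ for graphs of unbounded in-degree, and we know no family on which $d_{\mathcal L}/\delta$ is unbounded. Proposition 2 loses only a constant factor, so a linear version of Proposition 3 would settle the question. Second, our arguments are local. They do not control parts of the intersection away from the diagonal covariance matrices, which is why Theorem 2 restricts the support of the prior.

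## Appendix A. Proofs for Section 3

*Proof of Proposition 1.* The inequality $\gamma\le\delta$ is (T1), applied in each of the two models.

Let $M_1,M_2,M_3$ be three models. The germs $M_1\cap M_2$ and $M_2\cap M_3$ lie in the complex manifold $M_2$. The intersection inequality for analytic germs in a manifold gives

$$
\dim(M_1\cap M_3)\ge\dim(M_1\cap M_2\cap M_3)\ge\dim(M_1\cap M_2)+\dim(M_2\cap M_3)-\dim M_2.
$$

This is the triangle inequality for $\delta$. Neighbors in the Hasse diagram have nested models whose dimensions differ by one, so they have $\delta=1$. Hence $\delta\le d_{\mathcal L}$. ∎

*Proof of Lemma 1.* (i) Use regression coordinates for a topological order of $\mathcal D$. The ideal $J(\mathcal G)+J(\mathcal H)$ is generated by the $\binom p2-|\mathcal G|$ coordinates that define $M(\mathcal G)$, together with $J(\mathcal H)|_{M(\mathcal G)}$. By (T3), its threshold is $\binom p2-|\mathcal G|+\gamma(\mathcal G\to\mathcal H)$. The ideal is symmetric in $\mathcal G$ and $\mathcal H$, which gives (i).

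(ii) This is (T2).

(iv) We may assume that $e\ge1$. The zero set of the $g_i$ is a cone of codimension $e$, so some linear subspace $L$ of dimension $e$ meets it only at $0$. By homogeneity, $\sum_i|f_i|^2$ is bounded below by a positive multiple of $|a|^{2k}$ on $L$ near $0$. The function $|a|^{-2kc}$ is locally integrable on $\mathbb C^e$ for $c<e/k$. So the restriction of $J(\mathcal H)$ to $L$ has threshold at least $e/k$, and (T2) applies.

(iii) Keep only the edges of $\mathcal D$ that are absent from $\operatorname{sk}(\mathcal H)$. The generator of $J(\mathcal H)$ belonging to such a pair equals the corresponding edge coefficient up to second order. Apply (iv) with $k=1$. ∎

## Appendix B. Proof of Proposition 2

We restrict $\mathcal D_1$ to subgraphs with two layers, on which the constraints of $\mathcal D_2$ have simple leading terms. We then bound the codimension of these leading terms.

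### B.1. Two lemmas

**Lemma 2** (Two-layer networks). *Partition $V$ into sets $Z,X,Y$. Give $\mathcal D_1$ unit error variances, and allow nonzero coefficients $a_{sy}$ only on edges from $Z\cup X$ to $Y$. Require the edges used from $X$ to be reversed edges. For non-adjacent $u<_2v$, let $f_{uv}\in J(\mathcal D_2)$ be the covariance of the variables $u$ and $v$ given all other $<_2$-predecessors of $v$.*

1. *(i) For $z\in Z$ and $x\in X$, we have $f_{zx}=-\sum_{y\in Y}a_{zy}a_{xy}+O(|a|^4)$.*
2. *(ii) If no edge used from $Z$ is reversed, then for $z\in Z$ and $y\in Y$,*

$$
f_{zy}=-\sum_{x\in X}\ \sum_{y'\in Y,\ y'<_2y}a_{zy'}a_{xy'}a_{xy}+O(|a|^5).
$$

*Proof.* The function $f_{uv}$ is the regression coefficient $b_{uv}$ for $<_2$ times a conditional variance, so it lies in $J(\mathcal D_2)$.

Let $A$ be the matrix of the coefficients $a_{sy}$ with $s$ outside the conditioning set and $y$ inside it. The variables of $Z\cup X$ outside the conditioning set have conditional covariance

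$$
(I+AA^{\mathsf T})^{-1}=I-AA^{\mathsf T}+O(|a|^4).
$$

This proves (i), because $a_{xy}\ne0$ implies $y<_2x$.

For (ii), substitute the structural equation of $y$. We have $a_{zy}=0$. All parents of $y$ in $Z$ are conditioned on, and no parent of $y$ in $X$ is. So $f_{zy}$ is the sum over $x\in X$ of $a_{xy}$ times the conditional covariance of $z$ and $x$. ∎

Let $K$ be a finite ordered set, and let $\langle\cdot,\cdot\rangle$ be the standard bilinear form on $\mathbb C^K$. For a subspace $W\subseteq\mathbb C^K$, let $\max(W)$ be the set of indices that occur as the last nonzero coordinate of a vector in $W$. Define $\min(W)$ in the same way with first coordinates.

**Lemma 3** (Leading indices). *Both sets have $\dim W$ elements. If $U\subseteq W$, then $\max(U)\subseteq\max(W)$. If $U\perp W$, then $\min(U)\cap\max(W)=\emptyset$.*

*Proof.* The first claim follows by Gaussian elimination, and the second is immediate. If the first nonzero coordinate of $u$ and the last nonzero coordinate of $w$ are both at $j$, then $\langle u,w\rangle=u_jw_j\ne0$. ∎

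### B.2. Rounding a system of equations

Let $A_1,\dots,A_m\subseteq K$. For each $z$ in a finite set $Z$, take a set $A^z\subseteq K$ and disjoint sets $I_z,T_z\subseteq\{1,\dots,m\}$ of *inputs* and *tests*. In the variables $\theta_i\in\mathbb C^{A_i}$, $g_z\in\mathbb C^{A^z}$ and $a_{zj}\in\mathbb C$ for $j\in I_z$, consider the system

$$
\Big\langle g_z+\sum_{j\in I_z,\ j<i}a_{zj}\theta_j,\ \theta_i\Big\rangle=0\qquad(z\in Z,\ i\in T_z).\tag{2}
$$

**Lemma 4** (Rounding). *Let $e$ be the codimension of the solution set of (2). There are sets $A_i'\subseteq A_i$ and sets*

$$
P_z(0)=A^z,\qquad P_z(1),\dots,P_z(m)\subseteq A^z\cup\bigcup_{j\in I_z}A_j
$$

*with the following properties.*

- *(a) $P_z(i)=P_z(i-1)$, except that one element may be added if $i\in I_z$ (a gain) or removed if $i\in T_z$ (a loss).*
- *(b) Suppose that there is no gain or loss at $(z,i)$. Then $A_i'\subseteq P_z(i)$ if $i\in I_z$, and $A_i'\cap P_z(i)=\emptyset$ if $i\in T_z$.*
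- *(c) If $\ell$ is the total number of losses, then $\sum_i|A_i\setminus A_i'|+2\ell\le2e$.*

*Proof.* For fixed $\theta$, define $W_z(0)=\mathbb C^{A^z}$ and

$$
W_z(i)=\begin{cases}W_z(i-1)+\mathbb C\theta_i,&i\in I_z,\\ W_z(i-1)\cap\theta_i^\perp,&i\in T_z,\\ W_z(i-1),&\text{otherwise.}\end{cases}
$$

Speak of a gain or a loss when the dimension rises or falls. By induction, $W_z(i)$ is the set of values of $g_z+\sum_{j\in I_z,\,j\le i}a_{zj}\theta_j$ on the solutions of the equations for $z$ up to index $i$. So the linear equation at a test is independent of the earlier ones exactly when there is a loss. Hence (2), viewed as a linear system in $(g,a)$, has rank equal to the number $\ell$ of losses.

Let $U_i$ be the space of $u\in\mathbb C^{A_i}$ that satisfy two conditions:

- $u\in W_z(i-1)$ for every $z$ for which $i$ is an input without a gain;
- $u\perp W_z(i-1)$ for every $z$ for which $i$ is a test without a loss.

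Then $\theta_i\in U_i$.

Partition the values of $\theta$ into finitely many constructible sets, according to the pattern of gains and losses and the dimensions of the $U_i$. On each part, $U_i$ depends only on $\theta_1,\dots,\theta_{i-1}$. So the part has dimension at most $\sum_i\dim U_i$, and the solutions of (2) above it have codimension at least $\sum_i(|A_i|-\dim U_i)+\ell$. Above some part the solutions have codimension $e$. Fix $\theta$ in that part, so that

$$
\sum_i(|A_i|-\dim U_i)+\ell\le e.
$$

Set $P_z(i)=\max(W_z(i))$ and $A_i'=\max(U_i)\cap\min(U_i)$. Lemma 3 gives (a) and (b). It also gives $|A_i\setminus A_i'|\le2(|A_i|-\dim U_i)$, which proves (c). ∎

### B.3. Discordant triples

Choose a maximal family of discordant triples in which no two share a vertex pair. Let $F_1$ be the set of all their pairs. By maximality, $F_1$ satisfies (C1). We claim that

$$
|F_1|\lesssim\gamma_0.\tag{3}
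$$

By mirror symmetry, it suffices to count the chosen triples $(z;x,y)$ with $z\sim y$ and $z\not\sim x$. Assign each vertex independently and uniformly to $Z$, $X$ or $Y$. Some assignment has $z\in Z$, $x\in X$ and $y\in Y$ for at least a fraction $1/27$ of these triples. Fix such an assignment, and let $\nu$ be the number of these surviving triples.

Keep all edges of $\mathcal D_1$ from $Z$ to $Y$, and all reversed edges from $X$ to $Y$. By Lemma 2(i), the quadratic terms of the $f_{zx}$ form a system (2) with $K=Y$ and indices $x\in X$ in any order. There are no inputs, and

$$
\begin{gathered}
A_x=\{y\in Y:(x,y)\in R\},\qquad A^z=\{y\in Y:z\to y\text{ in }\mathcal D_1\},\\
T_z=\{x\in X:z<_2x,\ z\not\sim x\}.
\end{gathered}
$$

Lemma 1(iv) gives $e\le2\gamma_0$.

Apply Lemma 4. A surviving triple has $y\in A_x\cap P_z(0)$ and $x\in T_z$. By (b), at least one of the following holds:

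- $y\notin A_x'$;
- there is a loss at $(z,x)$;
- $y$ is removed from $P_z$ at an earlier loss.

The triples share no pair. So each element of each $A_x\setminus A_x'$ accounts for at most one triple, and each loss for at most two. By (c), $\nu\le2e\le4\gamma_0$, which proves (3).

### B.4. Zigzags

Start with $F=F_1$ and go through the ordered pairs $(z,x)$. For each, choose a longest row zigzag with no pair in the current $F$, and add its pairs to $F$. Then do the same for column zigzags. Let $n(z,v)$ be the sum of the two lengths chosen for $(z,v)$.

Since $F$ only grows, (C1) and (C2) hold at the end. Also $|F|\le|F_1|+4\sum n(z,v)$. By mirror symmetry, it remains to show that the chosen row zigzags have $O(\gamma_0)$ steps in total.

Write a step as $(z;x;y',y)$. It has four pairs, none in $F_1$, and distinct steps share no pair. As before, fix a partition $Z,X,Y$ such that at least a fraction $1/81$ of the steps have $z\in Z$, $x\in X$ and $y',y\in Y$. Let $\nu$ be the number of these surviving steps.

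Take $K=X$ and index by $y\in Y$ in the order $<_2$. Put

$$
A_y=\{x\in X:(x,y)\in R,\ \{x,y\}\notin F_1\}.
$$

For $z\in Z$, consider those $y\in Y$ that follow $z$ in both orders and satisfy $\{z,y\}\notin F_1$. Put such a $y$ in $I_z$ if $z\sim y$, and in $T_z$ otherwise. Keep the edges $x\to y$ with $x\in A_y$ and the edges $z\to y$ with $y\in I_z$.

By Lemma 2(ii), the cubic terms of the $f_{zy}$ with $y\in T_z$ form the system (2) with $g_z=0$. Lemma 1(iv) gives $e\le3\gamma_0$. Now take

$$
A^z=X\setminus\bigcup_{y\in T_z}A_y.
$$

The extra variables $g_z$ occur in no equation, so $e$ is unchanged. Apply Lemma 4.

We first count the gains. Suppose that $x\in P_z(i)\setminus A^z$ for some $i$. Then $x\in A_{y'}\cap A_y$ for an input $y'$ and a test $y$ of $z$. One of the triples $(z;x,y')$ and $(z;x,y)$ is discordant, and its only pair that can lie in $F_1$ is $\{z,x\}$. So $\{z,x\}\in F_1$. It follows that the total number of gains is at most $\ell+|F_1|\le e+|F_1|$.

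By (b), every surviving step $(z;x;y',y)$ satisfies at least one of the following:

- $x\notin A'_{y'}$ or $x\notin A'_y$;
- there is a gain at $(z,y')$ or a loss at $(z,y)$;
- $x\in P_z(y')$ and $x\notin P_z(y)$, so that $x$ is removed from $P_z$ between $y'$ and $y$.

Distinct steps share no pair, and the steps for a fixed $(z,x)$ occupy disjoint intervals of $<_2$. So each element of each $A_y\setminus A_y'$ and each gain accounts for at most one step, and each loss for at most two. By (c),

$$
\nu\le2e+(e+|F_1|)\le9\gamma_0+|F_1|.
$$

Together with (3), this proves Proposition 2. ∎

## Appendix C. Proof of Proposition 3

### C.1. Paths from labels

Let $R'\subseteq R$, and choose a label $\lambda_z(x,y)\in\{0,1\}$ for every $(x,y)\in R'$ and $z\in Q(x,y)$. The *row word* of $(z,v)$ lists the labels $\lambda_z$ along the row of $v$, wherever they are defined. The *column word* is defined in the same way. A *deviation* is a maximal run, in either word of $(z,v)$, of letters different from $\mathbb I[z\sim v]$.

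**Lemma 5** (Paths from labels). *If there are $r$ deviations in total, then $d_{\mathcal L}(\mathcal D_1,\mathcal D_2)\le2|R\setminus R'|+2r$.*

*Proof.* Transform $<_1$ into $<_2$ by adjacent swaps as follows. Process the vertices in decreasing order of $<_2$, and move each to the right past all unprocessed vertices. The pairs swapped are exactly those with $x<_1y$ and $y<_2x$, each of them once. When $x$ passes $y$, the vertices preceding both are those of $Q(x,y)$. Every vertex takes part in all the swaps of its column before those of its row.

We maintain a DAG oriented by the current order. Its skeleton is the common skeleton, apart from two kinds of temporary change.

- An edge of $R\setminus R'$ is deleted just before its swap and restored just after.
- For each deviation of $(z,v)$, the adjacency of $z$ and $v$ is flipped just before the first swap of the run and restored just after the last.

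Throughout a deviation of $(z,v)$, the vertex $z$ precedes $v$. So that period contains neither the swap of $z$ with $v$ nor any part of a deviation of $(v,z)$. The changes therefore do not conflict.

At the swap of $(x,y)\in R'$, the edge $x\to y$ is present. Each $z\in Q(x,y)$ is a parent of both endpoints if $\lambda_z(x,y)=1$, and of neither otherwise. So the edge is covered, and reversing it is free. Every other swap is between vertices that are non-adjacent at that moment, and leaves the DAG unchanged. The process ends at $\mathcal D_2$. ∎

### C.2. Counting runs

Fix a certificate. Call $y$ a *pin* for the row of $(z,x)$ if $(x,y)\in R$, $z\in Q(x,y)$, and neither $\{x,y\}$ nor $\{z,y\}$ is in $F$. Its *color* is $\mathbb I[z\sim y]$. Pins for columns are defined by mirror symmetry.

**Lemma 6** (Few runs). *Take a set of pins for the row, or for the column, of $(z,v)$. Suppose that no two pins of different colors form a pair in $F$. Then their colors, read in order, have at most $2n(z,v)+3$ runs.*

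*Proof.* By symmetry, consider the row of $(z,x)$. Let $y'<_1y$ be pins of different colors. Then $y'\in Q(x,y)$ and $y'\sim x$, and the triple $(y';x,y)$ has no pair in $F$. By (C1), $y'\sim y$. We make two observations.

(α) *If $z<_2y'$, then $y'<_2y$.* Otherwise $(y',y)\in R$, and $(z;y',y)$ is a discordant triple with no pair in $F$.

(β) *If $y'$ has color 0 and $y$ has color 1, then $z<_2y$.* If $z<_2y'$, this follows from (α). Suppose instead that $y'<_2z$ and $y<_2z$. Then $(z,y)\in R$, and $(y';z,y)$ is a discordant triple with no pair in $F$, which is impossible.

Now let $y_0<_1y_1<_1\dots<_1y_{2m}$ be pins with colors $0,1,0,\dots,1,0$, where $m\ge1$. By (β), $z<_2y_1$. Repeated use of (α) gives $y_1<_2\dots<_2y_{2m}$. So $y_1,\dots,y_{2m}$ is a zigzag with no pair in $F$, and (C2) gives $m\le n(z,x)$.

A word with $r\geq 3$ runs contains an alternating subsequence of length at least $r-2$ that begins and ends with 0. Hence $r\le2n(z,x)+3$. ∎

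Call a vertex *clean* if it belongs to no pair of $F$, and *special* otherwise. There are at most $2|F|$ special vertices.

### C.3. The in-degree bound

By symmetry, let $\Delta=\Delta(\mathcal D_1)$. Let $R'$ consist of the reversed edges with two clean endpoints. By (C1), we can set

$$
\lambda_z(x,y)=\mathbb I[z\sim x]=\mathbb I[z\sim y],
$$

and then there are no deviations.

Every column has at most $\Delta$ edges. Suppose that $y'<_1y$ are clean and $(x,y'),(x,y)\in R$. Applying (C1) to $(y';x,y)$ shows that $y'\to y$ in $\mathcal D_1$. So the last clean vertex on the row of $x$ has $x$ and all the earlier clean ones as parents. Hence every row contains at most $\Delta$ clean vertices.

Each edge of $R\setminus R'$ lies in the column of a special vertex, or joins a clean vertex to the row of a special one. Therefore $|R\setminus R'|\le4\Delta|F|$, and Lemma 5 gives the second bound of Proposition 3.

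### C.4. The general bound

Call $z$ *light* if it lies in at most $\sqrt{|F|}$ pairs of $F$, and *heavy* otherwise. There are at most $2\sqrt{|F|}$ heavy vertices, and all of them are special.

**Choice of $R'$.** Remove the following edges from $R$.

1. The edges in $F$.
2. The edges $(x,y)$ with $\{z,x\},\{z,y\}\in F$ for some light $z$.
3. The edges $(x,u)$ and $(x,u')$, whenever $\{u,u'\}\in F$ and $u,u'$ are pins of different colors for the row of $(z,x)$ for some light $z$. Remove the mirror images as well.

The first rule removes at most $|F|$ edges, and the second at most $2|F|^{3/2}$.

For the third rule, fix $\{u,u'\}\in F$. Consider the light vertices that precede $u$ and $u'$ in $<_1$, are adjacent to exactly one of them, and form a pair of $F$ with neither. Let $z_0$ be the first of these in $<_2$.

If the rule applies to $x$, then $z_0<_2x$, so $u$ and $u'$ are pins of different colors for the row of $(z_0,x)$. One of the triples $(z_0;x,u)$ and $(z_0;x,u')$ is then discordant, and (C1) gives $\{z_0,x\}\in F$. Since $z_0$ is light, there are at most $\sqrt{|F|}$ such $x$. Altogether,

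$$
|R\setminus R'|\lesssim|F|^{3/2}.
$$

**Labels for light $z$.** Let $(x,y)\in R'$ and $z\in Q(x,y)$. By the second rule, some endpoint $v$ has $\{z,v\}\notin F$. Set $\lambda_z(x,y)=\mathbb I[z\sim v]$. If both endpoints qualify, they give the same label, by (C1) and the first rule.

If $\{z,v\}\notin F$, the words of $(z,v)$ have no deviations. If $\{z,v\}\in F$, each word lists the colors of a set of pins, and the third rule ensures that Lemma 6 applies. So light vertices contribute $O(\varphi)$ deviations in total.

**Labels for heavy $z$.** For $(x,y)\in R'$, let $B(x,y)$ be the set of clean vertices in

$$
\{x,y\}\cup\{w\in Q(x,y):w\sim x\}.
$$

By (C1), replacing $w\sim x$ with $w\sim y$ gives the same set. All its elements $w$ satisfy $w\le_1y$ and $w\le_2x$.

Order the clean vertices as follows. First list those with $w<_2z$, in the order $<_1$. Then list those with $w>_2z$, in the order $<_2$. For $z\in Q(x,y)$, let $w^*$ be the last element of $B(x,y)$ in this list, and set $\lambda_z(x,y)=\mathbb I[z\sim w^*]$. If $B(x,y)$ is empty, use the label 0.

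We first show that the words of $(z,v)$ have no deviations when $v$ is clean.

- If $x$ is clean, then $w^*=x$, because $z<_2x$.
- If $y$ is clean and $w^*<_2z$, then all of $B(x,y)$ lies in the first part of the list, so $w^*=y$.
- If $y$ is clean, $w^*>_2z$ and $w^*\ne y$, then $y<_2w^*$, $w^*<_1y$ and $w^*\sim y$. So $(w^*,y)\in R$ and $z\in Q(w^*,y)$. The triple $(z;w^*,y)$ has no pair in $F$, so $z\sim w^*$ if and only if $z\sim y$.

Now let $x$ be special. Along its row,

$$
B(x,y)=\{w\text{ clean}:w\sim x,\ w<_2x,\ w\le_1y\},
$$

which increases with $y$. Let $(x,y_0)$ be the first edge that contributes to the row word of $(z,x)$. Every element added later satisfies $w>_1y_0$, and $y_0$ follows both $x$ and $z$ in $<_1$. So every such element is a clean pin for the row of $(z,x)$.

Whenever $w^*$ changes, it changes to a newly added element. After its first run, the word therefore reads the colors of clean pins in increasing order, with repetitions. By Lemma 6, it has at most $2n(z,x)+4$ runs.

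Similarly, along the column of a special $y$,

$$
B(x,y)=\{w\text{ clean}:w\sim y,\ w<_1y,\ w\le_2x\}.
$$

Every element added after the first edge of the word follows both $y$ and $z$ in $<_2$. It is therefore a clean pin for the column of $(z,y)$, and the word has at most $2n(z,y)+4$ runs.

Summing over at most $2\sqrt{|F|}$ heavy vertices and $2|F|$ special vertices gives $O(|F|^{3/2}+\varphi)$ deviations. Lemma 5 now yields

$$
d_{\mathcal L}(\mathcal D_1,\mathcal D_2)\lesssim|F|^{3/2}+\varphi\lesssim\varphi^{3/2}.\qquad∎
$$

## Appendix D. Proofs for Section 5

In this appendix, implied constants may depend on $V$ and on the prior.

*Proof of Theorem 2.* There are finitely many DAGs and orders on $V$. We can therefore choose $\eta$ so that all regression coordinates are valid near $\{\Sigma_\theta:\theta\in\Theta_\eta\}$, and so that (T4) applies on $\Theta_\eta$ to the generators of every $J(\mathcal H)$.

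Let $S$ be the sample covariance matrix. For a DAG in $[\mathcal H]$ and a topological order, the deviance against the saturated model is

$$
\operatorname{Dev}(\mathcal H)=N\sum_v\log\frac{S_{vv\mid\operatorname{Pa}(v)}}{S_{vv\mid\operatorname{pre}(v)}},
$$

where $\operatorname{pre}(v)$ is the set of predecessors of $v$. Let $b^{\mathcal H}$ be the vector of regression coefficients that generate $J(\mathcal H)$. The numerator above exceeds the denominator by a positive definite quadratic form in the coefficients of the non-parents of $v$. So $\operatorname{Dev}(\mathcal H)$ is comparable to $N|b^{\mathcal H}(S)|^2$, uniformly for $S$ near $I$.

Put $j=\max\{|\mathcal H|-|\mathcal G|,0\}$. If BIC selects $\mathcal H$, then

$$
\operatorname{Dev}(\mathcal G)\ge j\log N,\qquad
\operatorname{Dev}(\mathcal H)\le\operatorname{Dev}(\mathcal G)+p^2\log N.\tag{4}
$$

Let $\varepsilon=N^{-1/2}\log N$. Uniformly in $\theta$, the event $\|S-\Sigma_\theta\|\le\varepsilon$ fails with probability smaller than every power of $N^{-1}$. On this event, $\operatorname{Dev}(\mathcal G)=O(N\varepsilon^2)$. The second inequality in (4) then forces $|b^{\mathcal H}(\Sigma_\theta)|=O(\varepsilon)$. By (T4) and Markov's inequality, the set of such $\theta$ has prior probability at most $N^{-\gamma(\mathcal G\to\mathcal H)/2+o(1)}$. This bound is trivial if the threshold is zero.

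Given $\theta$, standard regression theory gives $\operatorname{Dev}(\mathcal G)=-N\sum_v\log B_v$ with independent variables

$$
B_v\sim\operatorname{Beta}\Big(\frac{N-|\operatorname{pre}(v)|}2,\ \frac{q_v}2\Big),\qquad q_v=|\operatorname{pre}(v)|-|\operatorname{Pa}(v)|,
$$

where $B_v=1$ if $q_v=0$. This law does not depend on $\theta$. For $0<t<1/2$, we have $\mathbb E B_v^{-Nt}\to(1-2t)^{-q_v/2}$. So the first event in (4) has conditional probability at most $N^{-j/2+o(1)}$.

Multiplying the two bounds gives

$$
\mathbb P(\widehat{\mathcal G}=\mathcal H)\le N^{-\{\gamma(\mathcal G\to\mathcal H)+j\}/2+o(1)}.
$$

By Lemma 1(i), $\gamma(\mathcal G\to\mathcal H)+j$ is the larger of the two directed thresholds, so it is at least $\gamma(\mathcal G,\mathcal H)/2$. This proves the first claim. The second follows from Theorem 1 by summing over the finitely many $\mathcal H$ at distance at least $k$. ∎

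*Proof of Proposition 4.* Write $\theta=(\theta_0,\beta)$, where $\beta$ collects the $k$ deleted coefficients. The Kullback–Leibler divergence between the laws of the sample under $(\theta_0,\beta)$ and $(\theta_0,0)$ is $O(N|\beta|^2)$, uniformly in $\theta_0$. By Pinsker's inequality, there is $a>0$ such that their total variation distance is at most $1/4$ whenever $|\beta|\le aN^{-1/2}$.

For almost every $\theta_0$, the estimator returns the CPDAG of $\mathcal D_0$ with probability tending to one under $(\theta_0,0)$. For large $N$, it therefore does so with probability at least $1/2$ throughout this ball of values of $\beta$. The ball has volume of order $N^{-k/2}$. Integrating over $\theta_0$ and applying Fatou's lemma completes the proof. ∎
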